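\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Inexact Block Substitution and a Linear-Cost Solver for Heat Control with Crank--Nicolson Discretization in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask how accurately the diagonal blocks must be inverted when the Leveque--Pearson preconditioner for Crank--Nicolson optimal control is applied by block substitution. We consider distributed control with full observation, time-independent coefficients, and a uniform time step $\tau$. For heat control on a uniform square grid with $\tau=h$, we prove that MINRES needs at least of order $1/h$ iterations in the worst case if each block is replaced by a fixed number of geometric multigrid cycles with Jacobi smoothing (damping factor in $[\frac12,1)$). We then show that it suffices to start each inner iteration from the vector computed \emph{two} time steps earlier. For symmetric spatial operators, this `leapfrog start' makes the inexact substitution uniformly equivalent to the exact one for every inner contraction number below $1$, and no other fixed linear combination of earlier vectors does so. For non-symmetric operators we determine its sharp tolerance in terms of a sector constant. Finally, we derive a block diagonal preconditioner that needs only an energy-norm contraction of the inner solver. Given one uniformly convergent symmetric spatial iteration of linear cost, it solves the discrete heat control problem to any fixed tolerance at linear cost, uniformly in mesh-size, time step, final time, and regularization parameter.
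\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{INEXACT BLOCK SUBSTITUTION}{INEXACT BLOCK SUBSTITUTION FOR CRANK--NICOLSON OPTIMAL CONTROL}

\section{Introduction}
\label{sec1}

Many all-at-once solvers for time-dependent PDE-constrained optimization rest on the `matching' approximation of the Schur complement \cite{PSW,PW}. Leveque and Pearson \cite{LP} carried this approach over to the Crank--Nicolson method. They symmetrized the discrete optimality system and proved that the eigenvalues of the preconditioned Schur complement lie in $[\frac12,1]$. Applying their approximation takes one forward and one backward block substitution in time. The eigenvalue bound concerns exact substitution, whereas in practice each diagonal block is replaced by a few multigrid cycles, and it is this replacement that gives each iteration a linear cost.

Does the optimality survive the replacement? The error committed at one time step is passed on to all later steps, and the Crank--Nicolson method barely damps stiff components. We show that a fixed number of cycles is in general \emph{not} sufficient (Theorem \ref{thm:fail}). The remedy requires no additional cycle: the inner iteration at step $n$ should start from the result of step $n-2$. For symmetric spatial operators, any inner contraction number $\delta<1$ is then admissible (Theorem \ref{thm:leap}). By contrast, the zero start, the previous value, and polynomial extrapolation of any order admit no $\delta>0$ uniformly over the class of matrices we consider (Theorem \ref{thm:class}). With the leapfrog start, the Schur complement approximation of \cite{LP} is optimal provided that the inner solver contracts sufficiently in the $L^2$-norm (Corollary \ref{cor:schur}). Since multigrid theory mostly supplies energy-norm estimates, we also derive a preconditioner for which these suffice (Theorem \ref{thm:main}).

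Starting an incomplete iteration from earlier time levels is a classical idea, see \cite{BPST,DDE,Vab} and \cite[Ch.\,11]{Thomee}. That work concerns the stability and accuracy of the computed solution of a parabolic problem. A preconditioner instead needs two-sided operator bounds for arbitrary right-hand sides, including those that oscillate in time. For Crank--Nicolson control problems, the parallel-in-time preconditioners of Lin and Wu \cite{LinWu} and of Fung and Hon \cite{FungHon} have robust convergence bounds; they are formulated with exact complex-shifted spatial solves and use fast Fourier transforms in time. A space--time solver for a differently regularized problem is given in \cite{LRS}. The effect of multigrid on a matching approximation for a stationary problem is included in \cite{BMPP}, through numerically computed constants. The closest rigorous results with inexact spatial solvers that we know of are those of Andreev \cite{Andreev} and of Neum\"uller and Smears \cite{NS}. They treat the forward problem, and use a wavelet or sine transform in time with a family of shifted spatial solvers. Our solver for heat control uses one spatial solver and no transform, although it is sequential in time. We are not aware of an earlier proof that the system of \cite{LP} can be solved at linear cost uniformly in all its parameters.

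The article is organized as follows. In Section \ref{sec2} we recall the problem and the preconditioner of \cite{LP}. In Section \ref{sec3} we describe inexact substitution and prove the lower bound for MINRES. In Section \ref{sec4} we analyze the leapfrog start and compare it with all other starting rules. In Section \ref{sec5} we derive eigenvalue bounds for the resulting preconditioners. The results are theoretical, and no numerical experiments are reported.

\section{Problem Formulation}
\label{sec2}

As in \cite{LP}, we consider
\begin{displaymath}
\min_{y,u}~\frac12\|y-\widehat y\|^2_{L^2(\Omega\times(0,t_f))}+\frac\beta2\|u\|^2_{L^2(\Omega\times(0,t_f))}
\quad\text{s.t.}\quad
\frac{\partial y}{\partial t}-\epsilon\nabla^2y+\mathbf w\cdot\nabla y=u+f,
\end{displaymath}
with given initial and boundary data. Here $\beta,\epsilon>0$, and the wind $\mathbf w$ is time-independent, divergence-free, and tangential on any Neumann boundary. Heat control is the case $\epsilon=1$, $\mathbf w=\mathbf 0$. A finite element discretization with $n_x$ unknowns gives a mass matrix $M$ and a matrix $L=\epsilon K+N+W$. The stiffness matrix $K$ and the stabilization matrix $W$ are symmetric positive semi-definite, and the convection matrix $N$ is skew-symmetric.

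A subscript $s$ denotes the symmetric part of a matrix, and $\preceq$ the usual order on symmetric matrices. For positive definite $\Psi$ we write $\|x\|_\Psi=(x^*\Psi x)^{1/2}$, and use the same symbol for the induced matrix norm. Except in Section \ref{sec3_2}, we use only the following algebraic properties.

\begin{assumption}\label{ass}
The matrix $M$ is symmetric positive definite, $L_s\succeq0$, and with $G=L+\beta^{-1/2}M$, $N=L-L_s$, the number $\vartheta\ge0$ satisfies
$\|G_s^{-1/2}NG_s^{-1/2}\|_2\le\vartheta$.
\end{assumption}

We call $\vartheta$ the \emph{sector constant}, and set
\begin{equation}\label{gamma}
\alpha=\arctan\vartheta,\qquad \gamma=\vartheta+\sqrt{1+\vartheta^2}=\left(\frac{1+\sin\alpha}{1-\sin\alpha}\right)^{1/2}.
\end{equation}
For heat control, $\vartheta=0$ and $\gamma=1$. For convection--diffusion control we may take
\begin{equation}\label{sector}
\vartheta=\frac{\|\mathbf w\|_\infty\,\beta^{1/4}}{2\sqrt\epsilon},
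\end{equation}
independently of the mesh. Indeed, by skew-symmetry,
\begin{displaymath}
|(\mathbf w\cdot\nabla v_1,v_2)|\le\tfrac12\|\mathbf w\|_\infty\big(\|\nabla v_1\|\|v_2\|+\|v_1\|\|\nabla v_2\|\big)
\le\vartheta\prod_{i=1}^2\big(\epsilon\|\nabla v_i\|^2+\beta^{-1/2}\|v_i\|^2\big)^{1/2}.
\end{displaymath}

\subsection{The Crank--Nicolson system and the matching approximation}

Let $\tau=t_f/n_t$. On space--time vectors $x=(x_1,\ldots,x_{n_t})$ we define the shift $(Zx)_n=x_{n-1}$, where $x_n=0$ for $n\le0$, and we set $T=I+Z$. A spatial matrix acts on each $x_n$ separately, and so commutes with $Z$ and $Z^\top$. With $\Lambda=M(I-Z)+\frac\tau2LT$, the symmetrized optimality system of \cite[Sec.\,3.2]{LP} has the matrix
\begin{equation}\label{system}
\mathcal A=\begin{bmatrix}A&B^\top\\B&-C\end{bmatrix},\qquad
A=\frac\tau2T^\top MT,\quad B=T\Lambda,\quad C=\frac{\tau}{2\beta}TMT^\top.
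\end{equation}
Since $(Tx)^\top M(I-Z)x=\|x\|_M^2-\|Zx\|_M^2\ge0$, we have
\begin{equation}\label{accretive}
(\Lambda T^{-1})_s\succeq\frac\tau2L_s\succeq0.
\end{equation}
We further define
\begin{displaymath}
a=\frac{\tau}{2\sqrt\beta},\qquad D=\frac\tau2G+M,\qquad F=\frac\tau2G-M,\qquad H=\Lambda+aMT=D+FZ.
\end{displaymath}
The Schur complement $S=C+BA^{-1}B^\top$ and its matching approximation are
\begin{displaymath}
S=\frac2\tau\left(\Lambda M^{-1}\Lambda^\top+a^2TMT^\top\right),\qquad \widehat S=\frac2\tau HM^{-1}H^\top.
\end{displaymath}
It is shown in \cite[Sec.\,4.3]{LP}, by an argument that needs only \eqref{accretive}, that
\begin{equation}\label{LPbound}
\tfrac12\widehat S\preceq S\preceq\widehat S.
\end{equation}
The preconditioner of \cite{LP} is $\mathrm{diag}(\widehat A,\widehat S)$. Here $\widehat A=\frac\tau2T^\top M_cT$, and $M_c$ approximates $M$ by Chebyshev semi-iteration.

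\section{Inexact Block Substitution}
\label{sec3}

We now describe the approximate solution of $Hx=f$, that is, of $Dx_n=f_n-Fx_{n-1}$ for $n=1,\ldots,n_t$.

\subsection{Starting rules}

Let $X$ be an invertible approximation of $D^{-1}$, such as a fixed number of multigrid cycles. A \emph{starting rule} is a real polynomial $c(z)=\sum_{j\ge1}c_jz^j$. It defines the substitution
\begin{equation}\label{sweep}
x_n^{(0)}=\sum_{j\ge1}c_jx_{n-j},\qquad x_n=x_n^{(0)}+X\big(f_n-Fx_{n-1}-Dx_n^{(0)}\big).
\end{equation}
The result solves $\widetilde H_cx=f$, where
\begin{equation}\label{Hc}
\widetilde H_c=H+(X^{-1}-D)(I-c(Z)).
\end{equation}
Replacing each diagonal block of $H$ by its multigrid approximation, as described in \cite{LP}, is the rule $c=0$. The transpose $\widetilde H_c^\top$ has the form \eqref{Hc} with time reversed and with $L^\top$, $X^\top$ in place of $L$, $X$, so it is inverted by the same algorithm run backward.

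The inner solver multiplies the residual at each step by $I-DX$. Hence
\begin{equation}\label{residual}
f-Hx=(I-DX)(f-U_cHx),\qquad U_c=\big(FZ+Dc(Z)\big)H^{-1}.
\end{equation}
If $\|I-DX\|\le\delta$ and $\|U_c\|\le\Gamma$, this gives $\|f-Hx\|\le\delta\|f\|+\delta\Gamma\|Hx\|$, and the triangle inequality yields the following.

\begin{lemma}\label{lem:pert}
Let $\Psi$ be a symmetric positive definite spatial matrix. Suppose that $\|I-DX\|_{\Psi^{-1}}\le\delta<1$, $\|U_c\|_{\Psi^{-1}}\le\Gamma$, and $\delta\Gamma<1$. Then, for all $x$,
\begin{displaymath}
\frac{1-\delta}{1+\delta\Gamma}\|\widetilde H_cx\|_{\Psi^{-1}}\le\|Hx\|_{\Psi^{-1}}\le\frac{1+\delta}{1-\delta\Gamma}\|\widetilde H_cx\|_{\Psi^{-1}}.
\end{displaymath}
\end{lemma}

For $c=0$ we have $U_0=-\sum_{j=1}^{n_t-1}(-FD^{-1})^jZ^j$, and $\|FD^{-1}\|_{M^{-1}}\le1$ because $G_s\succeq0$. Thus $\delta\le1/(2n_t)$ in the $M^{-1}$-norm is sufficient, which calls for $\mathcal O(\log n_t)$ uniformly contracting cycles. We show next that the logarithm cannot be removed.

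\subsection{Loss of optimality with a zero start}
\label{sec3_2}

We take the heat control setting of \cite[Sec.\,5.1]{LP}: $\Omega=(-1,1)^2$, Dirichlet conditions, and $\mathbf Q_1$ elements on a uniform grid with $h=2^{1-l}$, $l\ge2$. The diagonals of $M$ and $D$ are constant, with entries $m=4h^2/9$ and $d=(1+a)m+4\tau/3$. Let $\Pi$ be the bilinear prolongation from the grid of size $2h$.

\begin{assumption}\label{mg}
The matrix $X$ is invertible, and $I-XD$ is a product, in any order, of $\nu\ge1$ Jacobi factors $I-\omega D/d$ with $\omega\in[\frac12,1)$, and of any number of factors $I-\Pi X'\Pi^\top D$ with arbitrary matrices $X'$. The matrix $M_c$ is a positive definite function of $M$ with $M_c\preceq2M$.
\end{assumption}

This covers any number of convergent V- or W-cycles with $\nu$ fine-grid smoothing steps in total, and it allows $M_c=M$. The preconditioner is
\begin{displaymath}
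\mathcal P_0=\mathrm{diag}\Big(\widehat A,\ \frac2\tau\widetilde H_0M^{-1}\widetilde H_0^\top\Big).
\end{displaymath}
A large condition number does not by itself imply slow convergence. We will show that the eigenvalues of $\mathcal P_0^{-1}\mathcal A$ become dense near zero, and then use the following lemma.

\begin{lemma}\label{lem:poly}
Let every point of $[-1,1]$ be within distance $\eta$ of a finite set $\Xi\subset[-1,1]$. If $P$ is a real polynomial of degree at most $2k$, $k\ge1$, with $P(0)=1$, then $\max_\Xi|P|\ge1-20k\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta<\frac1{20}$. Let $q(x)=P(x)(1-x^2)^{2k}$ and $q_{\max}=\max_{[-1,1]}|q|\ge1$. On $[-\frac12,\frac12]$ we have $|P|\le(\frac43)^{2k}q_{\max}$. By the extremal growth property of Chebyshev polynomials, $|P|\le(\frac43(2+\sqrt3))^{2k}q_{\max}$ on $[-1,1]$. As $0.19\cdot\frac43(2+\sqrt3)<1$, the maximum of $|q|$ is attained at some $x_*$ with $|x_*|<0.9$. Bernstein's inequality gives $|q'(x)|\le6kq_{\max}(1-x^2)^{-1/2}\le20kq_{\max}$ for $|x|\le0.95$. At the point $\xi\in\Xi$ nearest to $x_*$, we obtain $|P(\xi)|\ge|q(\xi)|\ge(1-20k\eta)q_{\max}$.
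\end{proof}

Consider the grid vector $v_{ij}=\sin(\pi i/2)\sin(\pi j/2)$. In each coordinate direction, the values at the two neighbors of any node sum to zero. By the tensor product structure, $Mv=mv$, $Dv=dv$, and $\Pi^\top v=0$. Each Jacobi factor multiplies $v$ by $1-\omega$, while each coarse-grid factor and its transpose leave $v$ unchanged. Therefore
\begin{displaymath}
Xv=X^\top v=\frac{1-e}{d}\,v,\qquad e:=(1-\omega)^\nu\in\big(0,\tfrac12\big],
\end{displaymath}
and $M_cv=\chi mv$ with $0<\chi\le2$. We set
\begin{displaymath}
\zeta=\frac md\le\frac{h^2}{3\tau},\qquad \eta_0=\frac1e\Big(2\zeta+\frac{3\pi}{n_t}\Big).
\end{displaymath}
Suppose that $h^4\le\beta/2$ and $\eta_0\le\frac1{80}$. Then $a\zeta\le h^2/(6\sqrt\beta)\le\frac18$ and $\zeta\le\frac18$.

On space--time vectors whose components are all multiples of $v$, the matrices $\Lambda/d$ and $\widetilde H_0/d$ act as the $n_t\times n_t$ matrices
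\begin{displaymath}
\Lambda_v=(1-a\zeta)I+(1-a\zeta-2\zeta)Z,\qquad H_v=(1-e)^{-1}I+(1-2\zeta)Z,
\end{displaymath}
and their transposes act as $\Lambda_v^\top$ and $H_v^\top$. For such vectors and $s>0$, the first block row of $(\mathcal A+s\mathcal P_0)(y,p)=0$ reads $y=-(1+\chi s)^{-1}A^{-1}B^\top p$. Substituting into the second row, we find that $-s$ is an eigenvalue of $\mathcal P_0^{-1}\mathcal A$ whenever
\begin{displaymath}
Q(s)=\frac{1}{1+\chi s}\Lambda_v\Lambda_v^\top+a^2\zeta^2TT^\top-sH_vH_v^\top
\end{displaymath}
is singular.

Let $Q'(s)$ be $Q(s)$ without its first row and column. The same deletion turns $(b_0I+b_1Z)(b_0I+b_1Z)^\top$ into a symmetric tridiagonal Toeplitz matrix. Its eigenvectors do not depend on $b_0,b_1$, and its eigenvalues are $(b_0-b_1)^2+4b_0b_1t_j^2$, where $t_j=\sin\frac{j\pi}{2n_t}$, $1\le j\le n_t-1$. Hence $Q'(s)$ has the eigenvalues $4b(s)t_j^2-g(s)$, with
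\begin{align*}
b(s)&=\frac{(1-a\zeta)(1-a\zeta-2\zeta)}{1+\chi s}+a^2\zeta^2-s\,\frac{1-2\zeta}{1-e},\\
g(s)&=\widehat e^{\,2}s-\frac{4\zeta^2}{1+\chi s},\qquad \widehat e=\frac e{1-e}+2\zeta\in\big(e,\tfrac54\big].
\end{align*}
On $[0,\frac1{16}]$ the function $b$ is decreasing, with $\frac13\le b\le1$. For $u\in\mathcal I:=[2\zeta/e,\frac14]$ we have $0<g(u^2)\le\widehat e^{\,2}u^2$, and so
\begin{displaymath}
\frac{\rm d}{{\rm d}u}\sqrt{g(u^2)}\ge\frac{\widehat e^{\,2}u}{\sqrt{g(u^2)}}\ge e.
\end{displaymath}
It follows that $\psi(u)=\big(g(u^2)/(4b(u^2))\big)^{1/2}$ satisfies $0<\psi<1$ and $\psi'\ge e/2$ on $\mathcal I$.

The number of negative eigenvalues of $Q'(u^2)$ is the number of $j$ with $t_j<\psi(u)$. The points $t_j$ divide $[0,1]$ into pieces of length at most $\pi/(2n_t)$. Across any subinterval of $\mathcal I$ of length $3\pi/(en_t)$, the function $\psi$ grows by at least $3\pi/(2n_t)$, so this number grows by at least two. By Cauchy interlacing, $Q$ has either as many negative eigenvalues as $Q'$ or one more. Its inertia therefore changes, and $Q(u^2)$ is singular somewhere in the subinterval. Consequently, every point of $[0,\frac14]$ is within $\eta_0$ of some $u\in[0,\frac14]$ for which $-u^2$ is an eigenvalue of $\mathcal P_0^{-1}\mathcal A$.

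We now use the sharpness of the standard MINRES bound \cite[Sec.\,3.1]{Greenbaum}. With a zero initial guess, the maximum over all right-hand sides of the relative preconditioned residual after $k$ steps equals $\min_{\varphi}\max_\lambda|\varphi(\lambda)|$. Here $\lambda$ runs over the eigenvalues, and $\varphi$ over the polynomials of degree at most $k$ with $\varphi(0)=1$. Lemma \ref{lem:poly}, with $P(x)=\varphi(-x^2/16)$ and $\eta=4\eta_0$, bounds this quantity below by $1-80k\eta_0$. The same bound holds trivially if $\eta_0>\frac1{80}$. Inserting the definition of $\eta_0$, we arrive at the following.

\begin{theorem}\label{thm:fail}
Consider the heat control problem of this subsection, with $h^4\le\beta/2$, and let Assumption \ref{mg} hold. For every $k\ge1$ there is a right-hand side for which the residuals of MINRES, with preconditioner $\mathcal P_0$ and zero initial guess, satisfy
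\begin{displaymath}
\frac{\|r_k\|_{\mathcal P_0^{-1}}}{\|r_0\|_{\mathcal P_0^{-1}}}\ge1-\frac{800\,k}{(1-\omega)^\nu}\left(\frac{h^2}{\tau}+\frac1{n_t}\right).
\end{displaymath}
\end{theorem}

For $\tau=h$ and fixed $t_f$, $\omega$, $\nu$, halving the residual thus takes at least of order $h^{-1}$ iterations in the worst case. This amounts to at least of order $h^{-4}$ operations for $\mathcal O(h^{-3})$ unknowns. A bounded iteration count requires $\nu$ to grow at least like $\log(1/h)$.

\begin{remark}
The theorem is an asymptotic worst-case statement, and we have not optimized its constant. It does not cover the algebraic multigrid routine used in \cite{LP}. The Crank--Nicolson iteration counts reported there for heat control rise from 16--18 to 24--28 under refinement. This is compatible with the mechanism above, but we do not claim that it is the cause.
\end{remark}

\section{The Leapfrog Start}
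\label{sec4}

The Crank--Nicolson amplification factor is close to $1$ for slowly decaying smooth components, and close to $-1$ for stiff ones. In both cases $x_{n-2}$ is a good prediction of $x_n$. This suggests the \emph{leapfrog start} $c(z)=z^2$, that is,
\begin{equation}\label{leap}
x_n=x_{n-2}+X\big(f_n-Fx_{n-1}-Dx_{n-2}\big).
\end{equation}
We write $\widetilde H$ and $U$ for the corresponding matrices $\widetilde H_c$ and $U_c$.

\subsection{Equivalence with exact substitution}
\label{sec4_1}

By Lemma \ref{lem:pert}, it is enough to bound $U$. The matrix
\begin{displaymath}
D+Fz=(1+z)\frac\tau2G+(1-z)M
\end{displaymath}
is invertible for $|z|\le1$. Indeed, it equals $2M$ at $z=-1$, and elsewhere $\mathrm{Re}\frac{1-z}{1+z}\ge0$ while $G_s$ is positive definite. Thus, for any rule $c$, the function
\begin{displaymath}
U_c(z)=(Fz+Dc(z))(D+Fz)^{-1}
\end{displaymath}
is analytic on the closed unit disk, and $U_c$ is the block lower triangular Toeplitz matrix of its Taylor coefficients. Parseval's identity gives
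\begin{equation}\label{parseval}
\|U_c\|_{\Psi^{-1}}\le\max_{|z|=1}\|U_c(z)\|_{\Psi^{-1}}.
\end{equation}
By continuity we may ignore $z=-1$. For all other $|z|=1$ we can write $\frac{1-z}{1+z}=\frac\tau2\,\mathrm i\mu$ with real $\mu$. Since $F+Dz=(1+z)\frac\tau2G-(1-z)M$, the leapfrog start has
\begin{displaymath}
U(z)=zV,\qquad V=(G-\mathrm i\mu M)(G+\mathrm i\mu M)^{-1}.
\end{displaymath}
We bound $V$ in three norms.

First, consider the $M^{-1}$-norm. After a congruence we may assume $M=I$. For a complex unit vector $x$, Assumption \ref{ass} gives $|\mathrm{Im}\,x^*Gx|\le\vartheta\,\mathrm{Re}\,x^*Gx$, and hence $|\mathrm{Im}\,x^*Gx|\le\|Gx\|_2\sin\alpha$. Therefore both numbers
\begin{displaymath}
\|(G\pm\mathrm i\mu I)x\|_2^2=\|Gx\|_2^2+\mu^2\pm2\mu\,\mathrm{Im}\,x^*Gx
\end{displaymath}
lie between $1-\sin\alpha$ and $1+\sin\alpha$ times $\|Gx\|_2^2+\mu^2$. By \eqref{gamma}, $\|V\|_{M^{-1}}\le\gamma$.

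Second, consider the $G_s^{-1}$-norm. We may now assume $G_s=I$, so that $G=I+N$, $\|N\|_2\le\vartheta$, and $\|G\|_2\le\sqrt{1+\vartheta^2}$. The matrix $J=N+\mathrm i\mu M$ is skew-Hermitian, so $(I-J)(I+J)^{-1}$ is unitary. From
\begin{displaymath}
V=2G(I+J)^{-1}-I=N+G\,(I-J)(I+J)^{-1}
\end{displaymath}
we obtain $\|V\|_{G_s^{-1}}\le\gamma$.

Third, since $D_s=M+\frac\tau2G_s$, we have
\begin{displaymath}
\|f\|_{D_s^{-1}}^2=\min_{f'+f''=f}\Big(\|f'\|^2_{M^{-1}}+\frac2\tau\|f''\|^2_{G_s^{-1}}\Big).
\end{displaymath}
Applying $V$ to the minimizing decomposition shows that $\|V\|_{D_s^{-1}}\le\gamma$.

Together with \eqref{parseval} and Lemma \ref{lem:pert}, this proves the following.

\begin{theorem}\label{thm:leap}
Let Assumption \ref{ass} hold, let $\Psi=M$ or $\Psi=D_s$, and suppose that $\|I-DX\|_{\Psi^{-1}}\le\delta<1/\gamma$. Then, for all $\tau$, $n_t$, and $x$,
\begin{displaymath}
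\kappa_-\|\widetilde Hx\|_{\Psi^{-1}}\le\|Hx\|_{\Psi^{-1}}\le\kappa_+\|\widetilde Hx\|_{\Psi^{-1}},\qquad
\kappa_\pm:=\frac{1\pm\delta}{1\mp\delta\gamma}.
\end{displaymath}
In particular, every $\delta<1$ is admissible if $L$ is symmetric.
\end{theorem}

\begin{remark}
The matrix $X$ need not be symmetric, nor commute with $M$ or $L$. The proof uses only that the inner solver reduces the residual norm by the factor $\delta$ at each step. With $f$ in place of $\widetilde Hx$, the bounds therefore also hold for inner solvers that are nonlinear or vary from step to step.
\end{remark}

\subsection{Comparison with other starting rules}
\label{sec4_2}

We now ask whether another rule could do better. Fix one of the two choices of $\Psi$, and let $0<\delta<1$. We say that $c$ \emph{tolerates $\delta$ at sector constant $\vartheta$} if the ratio $\|\widetilde H_cx\|_{\Psi^{-1}}/\|Hx\|_{\Psi^{-1}}$ is bounded above and away from zero, uniformly over all $n_x$, $n_t$, $\tau$, all $\beta$, $M$, $L$ satisfying Assumption \ref{ass}, all $X$ with $\|I-DX\|_{\Psi^{-1}}\le\delta$, and all $x\ne0$. Define
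\begin{displaymath}
\Sigma_\vartheta=\Big\{\frac{1-g}{1+g}:\ \mathrm{Re}\,g>0,\ |\mathrm{Im}\,g|\le\vartheta\,\mathrm{Re}\,g\Big\},\qquad
\Gamma_\vartheta(c)=\sup_{|z|=1,\ r\in\Sigma_\vartheta}\left|\frac{c(z)-rz}{1-rz}\right|,
\end{displaymath}
and note that $\Sigma_0=(-1,1)$.

We first show that $c$ does not tolerate $\delta$ if $\delta\,\Gamma_\vartheta(c)\ge1$. We identify $\mathbb R^2$ with $\mathbb C$, so that multiplication by a complex number is a real $2\times2$ matrix. Given $r=\frac{1-g}{1+g}\in\Sigma_\vartheta$ and $\xi\in\mathbb C$ with $|\xi|\le\delta$, take
\begin{displaymath}
M=1,\quad\tau=2,\quad\beta^{-1/2}=\tfrac12\mathrm{Re}\,g,\quad L=g-\beta^{-1/2},\quad X=\frac{1-\xi}{1+g}.
\end{displaymath}
Then Assumption \ref{ass} holds, $F=-rD$, $I-DX=\xi$, and $\Psi$ is a multiple of the identity. Let $x_n=z^{-n}$ with $|z|=1$. For $n>\max(1,\deg c)$ we have $(Hx)_n=D(1-rz)x_n$, and \eqref{residual} gives
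\begin{displaymath}
(\widetilde H_cx)_n=\frac{1-\xi w}{1-\xi}\,(Hx)_n,\qquad w=\frac{c(z)-rz}{1-rz}.
\end{displaymath}
As $n_t\to\infty$, the ratio of norms therefore tends to $|1-\xi w|/|1-\xi|$. If $\delta\,\Gamma_\vartheta(c)\ge1$, this can be made arbitrarily small by the choice of $z$, $r$, and $\xi$, as claimed.

For $\vartheta=0$ the converse holds as well. The matrix $R=-FD^{-1}=2MD^{-1}-I$ is then self-adjoint in the $M^{-1}$ and $D^{-1}$ inner products, with eigenvalues in $(-1,1)$, and $U_c(z)=(c(z)I-zR)(I-zR)^{-1}$. By \eqref{parseval} and Lemma \ref{lem:pert}, the rule $c$ tolerates $\delta$ whenever $\delta\,\Gamma_0(c)<1$.

It remains to estimate $\Gamma_\vartheta(c)$. Taking $z=\pm1$ and $r\to\pm1$ shows that $\Gamma_0(c)=\infty$ unless $c(1)=c(-1)=1$. If both equalities hold, then $1-c(z)=(1-z^2)q(z)$ for a polynomial $q$. For $|z|=1$ and real $r$ we have $|1-z^2|=2|\mathrm{Im}\,z|\le2|1-rz|$, so that $\Gamma_0(c)\le1+2\max_{|z|=1}|q(z)|<\infty$.

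Suppose next that $\Gamma_0(c)\le1$. Then $c(\pm1)=1$, so that
\begin{displaymath}
q_\pm(z)=\frac{c(z)/z\mp1}{z\mp1}
\end{displaymath}
are polynomials. Letting $r\to\pm1$ shows that $|q_\pm|\le1$ on the unit circle, and hence on the disk. As $q_\pm(0)=1\mp c_1$, we must have $c_1=0$ and $q_+(0)=1$. The maximum principle forces $q_+\equiv1$, that is, $c(z)=z^2$. Since $\Gamma_0(z^2)=1$, we conclude that $\Gamma_0(c)\ge1$ for every rule, with equality only for the leapfrog start.

For general $\vartheta$, let $\rho=\tan(\alpha/2)$, so that $\gamma=\frac{1+\rho}{1-\rho}$. For $g=\frac{1-r}{1+r}$ with $|r|\le\rho$, we have
\begin{displaymath}
\frac{|\mathrm{Im}\,g|}{\mathrm{Re}\,g}=\frac{2|\mathrm{Im}\,r|}{1-|r|^2}\le\frac{2\rho}{1-\rho^2}=\vartheta,
\end{displaymath}
so $\Sigma_\vartheta$ contains the disk $|r|\le\rho$. The choice $r=\mathrm i\rho$, $z=-\mathrm i$ gives $\Gamma_\vartheta(z^2)\ge\gamma$. For an arbitrary rule, the choice $r=\rho\bar z$ and the maximum principle give
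\begin{displaymath}
\Gamma_\vartheta(c)\ge\max_{|z|=1}\frac{|c(z)-\rho|}{1-\rho}\ge\frac{\rho}{1-\rho}=\frac{\gamma-1}2.
\end{displaymath}
As also $\Gamma_\vartheta(c)\ge\Gamma_0(c)\ge1$, we obtain $\Gamma_\vartheta(c)\ge\gamma/3$. Combining these facts with Theorem \ref{thm:leap} gives the following classification.

\begin{theorem}\label{thm:class}
Let $0<\delta<1$, with tolerance defined as above.
\begin{enumerate}
\item[(i)] At sector constant $0$, a starting rule tolerates some $\delta>0$ if and only if $c(1)=c(-1)=1$. It tolerates every $\delta<1$ if and only if $c(z)=z^2$.
\item[(ii)] At sector constant $\vartheta$, the leapfrog start tolerates $\delta$ if and only if $\delta<1/\gamma=\sqrt{1+\vartheta^2}-\vartheta$.
\item[(iii)] At sector constant $\vartheta$, no starting rule tolerates any $\delta\ge3/\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) excludes all rules $c(z)=1-(1-z)^j$, $j\ge0$, that is, the zero start, the previous value, and polynomial extrapolation. The condition at $z=-1$ reflects the lack of L--stability. For backward Euler with symmetric $L$, the amplification factors $r$ lie in $(0,1)$, and the previous value $c(z)=z$ already gives $|c(z)-rz|\le|1-rz|$ on the unit circle.
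\end{remark}

\section{Preconditioning Approach}
\label{sec5}

We now insert the leapfrog substitution into two block diagonal preconditioners for \eqref{system}.

\subsection{Approximation of the Schur complement}

Let $\widetilde S=\frac2\tau\widetilde HM^{-1}\widetilde H^\top$. We apply Theorem \ref{thm:leap} with $\Psi=M$, with time reversed, and with $L^\top$, $X^\top$ in place of $L$, $X$. Since $\|I-D^\top X^\top\|_{M^{-1}}=\|I-XD\|_M$, a bound $\delta<1/\gamma$ on this norm gives $\kappa_-^2\widetilde S\preceq\widehat S\preceq\kappa_+^2\widetilde S$. With \eqref{LPbound}, we obtain the following.

\begin{corollary}\label{cor:schur}
If Assumption \ref{ass} holds and $\|I-XD\|_M\le\delta<1/\gamma$, then
\begin{displaymath}
\lambda(\widetilde S^{-1}S)\subset\left[\tfrac12\kappa_-^2,\ \kappa_+^2\right].
\end{displaymath}
\end{corollary}

The hypothesis is a contraction in the $L^2$-norm, which does not follow from a contraction in the energy norm. This issue is present even for $n_t=1$: as Braess and Peisker \cite{BP} pointed out, the squares of spectrally equivalent matrices need not be spectrally equivalent.

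\subsection{A preconditioner that needs only an energy-norm contraction}
\label{sec5_2}

To use Theorem \ref{thm:leap} with $\Psi=D_s$, we need a preconditioner in which the weight between the two substitutions is $D_s$ rather than $M$. We therefore seek different norms for the saddle-point system, in the spirit of \cite{Zulehner}. We set
\begin{equation}\label{P}
\mathcal P=\begin{bmatrix}\sigma^{-1}H^\top D_s^{-1}H&0\\0&\sigma TD_sT^\top\end{bmatrix},\qquad
\sigma=\frac{a}{(1+a)\sqrt\beta}=\frac{\tau}{2\beta+\tau\sqrt\beta}.
\end{equation}
In the variables $\bar y=\beta^{1/4}Ty$, $\bar p=\beta^{-1/4}T^\top p$, the quadratic forms of $\mathcal A$ and $\mathcal P$ have the matrices
\begin{displaymath}
\begin{bmatrix}\bar M&\bar B^\top\\\bar B&-\bar M\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\bar H^\top\Theta^{-1}\bar H&0\\0&\Theta\end{bmatrix},
\end{displaymath}
where $\bar M=aM$, $\bar B=\Lambda T^{-1}$, $\bar H=\bar B+\bar M$, and
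\begin{displaymath}
\Theta=\frac a{1+a}D_s=aM+\frac{a}{1+a}\,\frac\tau2L_s.
\end{displaymath}
The scaling has been chosen so that, by \eqref{accretive},
\begin{displaymath}
\bar M\preceq\Theta\preceq\bar H_s.
\end{displaymath}
After a congruence we may assume $\Theta=I$. Then $\|\bar M^{1/2}\|_2\le1$ and $\|\bar H^{-1}\|_2\le1$, and $\mathcal P^{-1}\mathcal A$ has the same eigenvalues as the symmetric matrix
\begin{displaymath}
\mathcal K=\begin{bmatrix}\bar H^{-\top}&0\\0&I\end{bmatrix}
\begin{bmatrix}\bar M&\bar B^\top\\\bar B&-\bar M\end{bmatrix}
\begin{bmatrix}\bar H^{-1}&0\\0&I\end{bmatrix}.
\end{displaymath}

Let $(f,g)=\mathcal K(u,p)$ and $y=\bar H^{-1}u$. Using $\bar B=\bar H-\bar M$, we find
\begin{displaymath}
f-p=\bar H^{-\top}\bar M(y-p),\qquad g-u=-\bar M(y+p).
\end{displaymath}
Moreover, $f^\top u-g^\top p=y^\top\bar My+p^\top\bar Mp$, as the terms with $\bar B$ cancel. The parallelogram law now gives
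\begin{displaymath}
\|f-p\|_2^2+\|g-u\|_2^2\le\|y-p\|_{\bar M}^2+\|y+p\|_{\bar M}^2=2(f^\top u-g^\top p).
\end{displaymath}
Completing the squares, this is equivalent to
\begin{displaymath}
\|f-(u+p)\|_2^2+\|g-(u-p)\|_2^2\le\|u\|_2^2+\|p\|_2^2,
\end{displaymath}
which says that
\begin{displaymath}
\left\|\mathcal K-\begin{bmatrix}I&I\\I&-I\end{bmatrix}\right\|_2\le1.
\end{displaymath}
The second matrix has the eigenvalues $\pm\sqrt2$, so Weyl's inequality yields the following.

\begin{lemma}\label{lem:exact}
Under Assumption \ref{ass}, every eigenvalue $\lambda$ of $\mathcal P^{-1}\mathcal A$ satisfies $\sqrt2-1\le|\lambda|\le\sqrt2+1$.
\end{lemma}

To make \eqref{P} practical, we replace $H$ by $\widetilde H$, and use a symmetric approximation $Y$ of $D_s^{-1}$ in the second block. This defines $\widetilde{\mathcal P}$ through
\begin{equation}\label{Ptilde}
\widetilde{\mathcal P}^{-1}=\begin{bmatrix}\sigma\widetilde H^{-1}D_s\widetilde H^{-\top}&0\\0&\sigma^{-1}T^{-\top}YT^{-1}\end{bmatrix}.
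\end{equation}
Applying \eqref{Ptilde} takes one application each of $X$, $X^\top$, and $Y$ per time step, together with matrix--vector products and vector additions. No system with the mass matrix is solved.

If $\|I-DX\|_{D_s^{-1}}\le\delta<1/\gamma$, Theorem \ref{thm:leap} compares the first blocks of $\mathcal P$ and $\widetilde{\mathcal P}$. If $\|I-YD_s\|_{D_s}\le\delta$, then $(1-\delta)Y^{-1}\preceq D_s\preceq(1+\delta)Y^{-1}$, which compares the second blocks. As $\kappa_-^2\le1-\delta$ and $1+\delta\le\kappa_+^2$, we obtain
\begin{displaymath}
\kappa_-^2\widetilde{\mathcal P}\preceq\mathcal P\preceq\kappa_+^2\widetilde{\mathcal P}.
\end{displaymath}
Thus $\widetilde{\mathcal P}^{-1/2}\mathcal A\widetilde{\mathcal P}^{-1/2}$ is congruent to $\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ through a matrix with singular values in $[\kappa_-,\kappa_+]$. With Lemma \ref{lem:exact}, this proves our main bound.

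\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\delta<1/\gamma$. Suppose that $\|I-DX\|_{D_s^{-1}}\le\delta$, and that $Y$ is symmetric with $\|I-YD_s\|_{D_s}\le\delta$. Then $\widetilde{\mathcal P}$ is symmetric positive definite, and every eigenvalue $\lambda$ of $\widetilde{\mathcal P}^{-1}\mathcal A$ satisfies
\begin{displaymath}
(\sqrt2-1)\left(\frac{1-\delta}{1+\delta\gamma}\right)^2\le|\lambda|\le(\sqrt2+1)\left(\frac{1+\delta}{1-\delta\gamma}\right)^2.
\end{displaymath}
\end{theorem}

\subsection{Computational cost}

Let $\kappa$ be the ratio of the two bounds in Theorem \ref{thm:main}. After $k$ steps, MINRES has reduced the preconditioned residual by at least the factor $2\big(\frac{\kappa-1}{\kappa+1}\big)^{\lfloor k/2\rfloor}$, see \cite[Sec.\,3.1]{Greenbaum}. For symmetric $L$ and $X$ we may take $Y=X$, and both hypotheses of the theorem become the usual energy-norm estimate. This gives the following.

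\begin{corollary}\label{cor:cost}
Let $M$ be symmetric positive definite and $L$ symmetric positive semi-definite, and let $X=Y$ be symmetric with $\|I-XD\|_D\le\delta<1$. Suppose that $M$, $L$, and $X$ can be applied in $\mathcal O(n_x)$ operations. Then
\begin{displaymath}
\kappa=(3+2\sqrt2)\left(\frac{1+\delta}{1-\delta}\right)^4,
\end{displaymath}
and MINRES with the preconditioner \eqref{Ptilde} reaches a relative preconditioned residual $\mathrm{tol}\le\frac12$ in $\mathcal O(n_xn_t\log(1/\mathrm{tol}))$ operations. The constant depends only on $\delta$ and on the constants in the spatial costs.
\end{corollary}

For heat control, $D=(1+a)M+\frac\tau2K$ is a reaction--diffusion matrix, so one symmetric V-cycle is a natural choice of $X$; see \cite{OR} for parameter-uniform contraction estimates. More generally, any symmetric positive definite $X_0$ with $\lambda(X_0D)\subset[\lambda_0,\lambda_1]$ qualifies after multiplication by $2/(\lambda_0+\lambda_1)$, with $\delta=(\lambda_1-\lambda_0)/(\lambda_1+\lambda_0)$.

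For convection--diffusion control, suppose that single cycles for $D$ and $D_s$ have contraction number $\delta_0\in(0,1)$ in the norms of Theorem \ref{thm:main}, the latter cycle being symmetric. Then $\lceil\log(2\gamma)/\log(1/\delta_0)\rceil$ cycles give $\delta\gamma\le\frac12$, and hence
\begin{displaymath}
\tfrac19(\sqrt2-1)\le|\lambda|\le9(\sqrt2+1).
\end{displaymath}
By \eqref{sector}, for fixed $\delta_0$ this number of cycles is independent of $h$, $\tau$, and $t_f$, and grows only logarithmically with $\|\mathbf w\|_\infty\beta^{1/4}\epsilon^{-1/2}$. By Theorem \ref{thm:class}(iii), if nothing is known beyond the sector constant and the contraction number, no starting rule can guarantee equivalence with exact substitution without the logarithmic growth in $\gamma$.

\section{Conclusions}
\label{sec6}

We have examined the passage from exact to inexact block substitution in preconditioners for Crank--Nicolson optimal control. For a model heat control problem with Jacobi-smoothed geometric multigrid, a fixed number of cycles from a zero start does not give a mesh-independent worst-case iteration count. Starting from the vector computed two steps earlier restores equivalence with exact substitution, under a sharp condition on the inner contraction number. For symmetric operators, it is the only starting rule for which every contraction number below $1$ is admissible. Combined with a new block diagonal preconditioner, this reduces the linear-cost solution of heat control problems to the availability of one uniformly convergent reaction--diffusion solver of linear cost. Natural next steps are a numerical comparison of the two preconditioners, and extensions to variable time steps and time-dependent coefficients.

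\end{document}
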